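\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\curlyE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Av}{\operatorname{Av}}

\title{On Unavoidable Exchangeability in Symbolic Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic data are often analyzed in windows of sites that are presumed exchangeable. Pearson and Lladser proposed to check this presumption through the exchangeable weights of low-dimensional marginals. We ask how large a set of sites, not necessarily contiguous, must pass such a check when nothing is assumed about the source. Fix $k,s\ge2$ and $\epsilon$ below an absolute constant, and let $d$ be large in terms of these. We show that among any $d$ random variables over $k$ symbols there are $d^{c\epsilon^2/(s\log k)}$ whose $s$-dimensional marginals are all within total variation distance $\epsilon$ of one another, and of one mixture of i.i.d.\ laws. The exponent is optimal up to an absolute constant, simultaneously in $k$, $s$ and $\epsilon$. If any $m\le k^{s/2}$ marginals must share a component of weight $1-\epsilon$, the optimal exponent has order $\epsilon^2/(ms\log k)$. If each marginal must have exchangeable weight at least $1-\epsilon$, it has order $\epsilon^2/\log k$ for each fixed $s\ge3$, with a coefficient that decays like $\min(k,s)^{-(1+o(1))s}$.
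\end{abstract}

\section{Introduction}

A sequencing assay records a symbol at each of a very large number of sites. To make such data manageable, sites are pooled into windows, and only the number of occurrences of each symbol in a window is retained. This is justified when the sites in the window are exchangeable. To quantify how far that is true, Pearson and Lladser~\cite{PL} introduced the \emph{exchangeable weight} of a source: the largest weight that an exchangeable law can have as a mixture component of it. (Its complement is a mixture index of fit in the sense of~\cite{RCL}.) A long window has too many configurations for this weight to be estimated, so they examine low-dimensional marginals instead, such as triplets of methylation sites.

To interpret a check of this kind, one needs to know how much exchangeability is present in \emph{every} source. Qualitatively, the answer is classical. By the subsequence principle~\cite{Aldous,BP}, a tight infinite sequence of random variables has subsequences that behave almost like exchangeable ones. Finite versions are usually obtained by coloring $s$-tuples of sites according to their approximate law and applying Ramsey's theorem; see~\cite{TW}, \cite[Proposition~1.3]{DTV} and~\cite[Section~1.1]{CT}. Out of $d$ sites, this retains only an iterated logarithm of $d$. A power of $d$ is to be expected, because probability algebras are stable in the sense of model theory~\cite{CT}, and finite stable structures contain indiscernible sequences of polynomial size~\cite{MS}. We know of no earlier determination of the exponent. Finite de Finetti theorems~\cite{DF,BGK} do not apply, since they assume the symmetry that we are looking for.

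Here we determine the order of the exponent. Let the alphabet have $k$ symbols, let $\epsilon$ be below an absolute constant, and let $d$ be large in terms of all other parameters. Suppose that we ask for a window whose $s$-dimensional marginals, in every order, are within total variation distance $\epsilon$ of one another. Then, for all $k,s\ge2$, the largest size that can be guaranteed is
\[
d^{\,\Theta(\epsilon^2/(s\log k))},
\]
with absolute implied constants. This is the case $m=2$ of a theorem about windows in which any $m$ marginals share a component of weight $1-\epsilon$. There the exponent has order $\epsilon^2/(ms\log k)$ for $m\le k^{s/2}$, and we locate it within a factor $O(s\log k)$ up to $m=k^s$. When each marginal is instead required to have exchangeable weight at least $1-\epsilon$, the exponent has order $\epsilon^2/\log k$ for each fixed $s\ge3$, but it decays at least exponentially in $s$. Containing an exchangeable law is thus far more demanding than being close to one.

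A simple example shows why no more than a power of $d$ can be expected. Let the sites be the $d$ leaves of a regular tree with $L$ levels below the root. Attach independent fair bits to the vertices, pick one of the $L$ levels at random, and let each site report the bit of its ancestor at that level. Two sites whose ancestors differ at $j$ levels disagree with probability $j/(2L)$. In a triplet of exchangeable weight at least $1-\epsilon$, the three disagreement probabilities differ by at most $\epsilon$. So if $\epsilon<1/(2L)$, the sites of a window in which all triplets have this weight are equidistant in the tree, and there are at most $d^{1/L}$ of them. This gives an exponent of order $\epsilon$. The worst sources turn out to be random, and they give $\epsilon^2$.

The existence of large windows comes from a comparison principle. After the sites are reweighted, a random marginal of any source obeys every Chernoff bound of an empirical measure sampled from a mixture of i.i.d.\ laws. The converse takes more work. For pairs of bits, Alon's rank bound~\cite{Alon} applied to a good code gives it up to a factor $\log(1/\epsilon)$. To remove this factor, and to capture $k$, $s$ and $m$, we show that a slightly biased $s$-tuple can be hidden in a sample from any law of high entropy.

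\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:common} defines common weights and the two kinds of windows. Section~\ref{sec:homogeneous} states the main theorem, whose upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:exchangeable} treats the exchangeable weights of individual marginals. Section~\ref{sec:triplets} specializes to binary triplets and lists what remains open.

\section{Common weights}\label{sec:common}

Throughout, \textbf{$\X$ is an alphabet of size $k\ge2$, the integer $s\ge2$ is the dimension of the marginals, and $N:=k^s$.} Logarithms are natural and $[d]:=\{1,\ldots,d\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the total variation norm, and $P(f)$ for the mean of a function $f$ under a law $P$.

A \emph{source} on $d$ sites is the law $P$ of a random vector $(X_1,\ldots,X_d)\in\X^d$. For $I=(i_1,\ldots,i_s)\in[d]^s$, let $P_I$ be the law of $(X_{i_1},\ldots,X_{i_s})$. A \emph{window} is any set $J\subset[d]$. Its \emph{$s$-marginals} are the laws $P_I$, where $I$ ranges over the ordered $s$-tuples of distinct elements of $J$.

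The \emph{class} $[x]$ of a string $x$ is the set of its rearrangements. The exchangeable weight $\lambda_\curlyE(P)$ is the largest $\lambda$ such that $P\ge\lambda Q$ for some exchangeable law $Q$. We use three facts from~\cite[Section~3]{PL}. First,
\begin{equation}\label{eq:weight}
\lambda_\curlyE(P)=\sum_x\min_{y\in[x]}P(y).
\end{equation}
Second, this weight cannot decrease on passing to a marginal. Third, it cannot decrease under \emph{lumping}, that is, when the same function is applied to every coordinate.

The \emph{common weight}, or Doeblin coefficient, of laws $P_1,\ldots,P_m$ on $\X^s$ is the largest $\lambda$ for which one law $Q$ satisfies $P_j\ge\lambda Q$ for all $j$. It equals
\begin{equation}\label{eq:common}
\sum_x\min_jP_j(x)=\min_{(B_1,\ldots,B_m)}\sum_{j=1}^mP_j(B_j),
\end{equation}
where the last minimum is over partitions of $\X^s$ into $m$ possibly empty parts.

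\begin{definition}
A window is \emph{$(m,\epsilon)$-homogeneous} if any $m$ of its $s$-marginals, repetitions allowed, have common weight at least $1-\epsilon$. It is \emph{$\epsilon$-exchangeable} if each of its $s$-marginals has exchangeable weight at least $1-\epsilon$. Let $R_m(n)$, respectively $R_\curlyE(n)$, be the least $d$ such that every source on $d$ sites has a window of size $n$ of the first, respectively the second, kind. These numbers also depend on $k$, $s$ and $\epsilon$.
\end{definition}

Two laws have common weight $1-\|P_1-P_2\|$. Hence a window is $(2,\epsilon)$-homogeneous exactly when its $s$-marginals are within distance $\epsilon$ of one another. Larger values of $m$ lead to exchangeable weights.

\begin{lemma}\label{lem:basic}
Let $J$ be $(m,\epsilon)$-homogeneous, where $m\ge2$, $\epsilon<1$ and $|J|\ge s$.
\begin{enumerate}
\item[(a)] If $m\ge N$, one exchangeable law $Q$ satisfies $P_I\ge(1-\epsilon)Q$ for all $s$-marginals of $J$.
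\item[(b)] If $m\ge\min(s!,N)$, then $J$ is $\epsilon$-exchangeable.
\item[(c)] Any $4m$ of the $s$-marginals of $J$ have common weight at least $1-7\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x\mapsto\min_IP_I(x)$ is constant on classes, because the tuples $I$ can be reordered. It is also the minimum of at most $N$ marginals, one for each $x$. This gives (a). By~\eqref{eq:weight}, $\lambda_\curlyE(P_I)$ is the common weight of the $s!$ reorderings of $P_I$, which together with (a) gives (b). Finally, one minus the common weight of $P_1,\ldots,P_{4m}$ is $\sum_x\max_{j\ge2}(P_1(x)-P_j(x))_+$. Split the indices $j\ge2$ into seven groups of size at most $m-1$. Each group contributes at most $\epsilon$, which gives (c).
\end{proof}

\section{Homogeneous windows}\label{sec:homogeneous}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k,s\ge2$, $2\le m\le N$ and $0<\epsilon\le1/80$. For all $n\ge n_0(k,s,m,\epsilon)$,
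\[
c\,\frac{m\log(2N/m)}{\epsilon^2}\;\le\;\frac{\log R_m(n)}{\log n}\;\le\;3\,\frac{m\log N}{\epsilon^2}.
\]
In particular, $R_m(n)=n^{\Theta(ms\log k/\epsilon^2)}$ with absolute implied constants whenever $m\le\sqrt N$. This range always includes $m=2$.
\end{theorem}

\subsection{Marginals as empirical measures}\label{sec:upper}

If $\hat Q$ is the empirical measure of $M$ independent draws from $Q$, then $\E\exp(M\hat Q(w))=Q(e^w)^M$ for every function $w$. The next theorem shows that suitably chosen random marginals of an arbitrary source do at least as well.

\begin{theorem}\label{thm:sanov}
Let $P$ be a source on $d$ sites, and let $M>0$ be real. There are a law $\mu$ on $[d]$ with $\max_i\mu(i)\le k^M/d$, and a mixture $Q$ of i.i.d.\ laws on $\X^s$, such that for $I\sim\mu^{\otimes s}$ and every $w:\X^s\to\mathbb R$,
\[
\E\exp\big(MP_I(w)\big)\le Q(e^w)^M.
\]
\end{theorem}

\begin{proof}
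Let $\Omega\subset\X^d$ be the support of $P$. For a family $g=(g_\omega)_{\omega\in\Omega}$ of laws on $\X$, put
\[
Z(g):=\sum_{i=1}^d\prod_{\omega\in\Omega}g_\omega(\omega_i)^{MP(\omega)}.
\]
This is a continuous function on a compact set, so we may fix a maximizer $g$. Let $\mu(i)$ be the $i$-th summand divided by $Z(g)$. Each summand is at most one, and comparison with the uniform family gives $Z(g)\ge dk^{-M}$. Hence $\mu(i)\le k^M/d$.

Given positive functions $f_\omega$ on $\X$, define the laws $g'_\omega(x):=g_\omega(x)f_\omega(x)/g_\omega(f_\omega)$. The inequality $Z(g')\le Z(g)$ reads
\begin{equation}\label{eq:onestep}
\sum_i\mu(i)\prod_\omega f_\omega(\omega_i)^{MP(\omega)}\le\prod_\omega g_\omega(f_\omega)^{MP(\omega)}.
\end{equation}
With $f:=e^w$ we have $\exp(MP_I(w))=\prod_\omega f(\omega_{i_1},\ldots,\omega_{i_s})^{MP(\omega)}$. Apply~\eqref{eq:onestep} to $i_s$ with the other indices fixed, then to $i_{s-1}$, and so on. This gives
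\[
\E\exp\big(MP_I(w)\big)\le\prod_\omega g_\omega^{\otimes s}(f)^{MP(\omega)}\le\Big(\sum_\omega P(\omega)\,g_\omega^{\otimes s}(f)\Big)^M,
\]
where the last step is the inequality of arithmetic and geometric means. Take $Q:=\sum_\omega P(\omega)\,g_\omega^{\otimes s}$.
\end{proof}

Inequality~\eqref{eq:onestep} has the form of a dual entropic independence inequality~\cite{AJKPV}. Obtaining pseudorandomness from a maximizer is a familiar device, used for instance to pass to spread families in~\cite{ALWZ}.

\begin{corollary}\label{cor:upper}
Let $n\ge s$, $m\ge2$ and $0<\epsilon<1$, and put
\[
M:=2\epsilon^{-2}\big(m\log(2n^s)+N\log(em)\big).
\]
Every source on $d\ge n^2k^M$ sites has an $(m,\epsilon)$-homogeneous window of size $n$ whose $s$-marginals are all within distance $\epsilon$ of one mixture of i.i.d.\ laws.
\end{corollary}

\begin{proof}
Take $\mu$ and $Q$ from Theorem~\ref{thm:sanov}. For $B\subset\X^s$, use $w=-\epsilon\one_B$ and $1-e^{-\epsilon}\ge\epsilon-\epsilon^2/2$ to see that
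\[
T(I,B):=\exp\Big(M\epsilon\big[(1-\epsilon/2)Q(B)-P_I(B)\big]\Big)
\]
has mean at most one when $I\sim\mu^{\otimes s}$.

Draw $n$ sites independently from $\mu$. Two of them coincide with probability at most $\binom n2k^M/d<1/2$. Sum $m^{-|B|}\,T(I,B)$ over all $B$ and all ordered $s$-tuples $I$ of different draws. The mean of this sum is at most $n^s(1+1/m)^N\le n^se^{N/m}$. By Markov's inequality, there is an outcome with $n$ distinct sites in which the sum is at most $2n^se^{N/m}$. In that window, for all $I$ and $B$,
\begin{equation}\label{eq:setwise}
P_I(B)\ge(1-\epsilon/2)\,Q(B)-\frac{\log(2n^s)+N/m+|B|\log m}{M\epsilon}.
\end{equation}
Adding $m$ such inequalities over a partition of $\X^s$ gives $\sum_jP_{I_j}(B_j)\ge1-\epsilon$. By~\eqref{eq:common}, the window is homogeneous. Also, \eqref{eq:setwise} gives $P_I(B)\ge Q(B)-\epsilon$ for every $B$.
\end{proof}

The corollary shows that $\log R_m(n)\le(2+2m\epsilon^{-2}\log N)\log n+O(1)$ as $n\to\infty$. Since $m\log N>2$, the upper bound in Theorem~\ref{thm:main} follows.

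\subsection{Sources without large windows}\label{sec:lower}

A \emph{row} is an element of $\X^M$, where $M$ is now an integer. A family of $d$ rows defines a source on $d$ sites: choose a column $\omega\in[M]$ uniformly, and read the $d$ symbols in it. For an $s$-tuple of rows, $\hat P$ denotes this source, which is the empirical law of the $M$ columns.

Consider any property of families of rows that does not depend on their order and passes to subfamilies. Call a family \emph{good} if it has the property. Both kinds of windows give such properties. Let $p_n$ be the probability that $n$ independent uniform rows form a good family. Taking $d$ independent uniform rows and using a union bound shows:
\begin{equation}\label{eq:firstmoment}
\text{if $p_n<e^{-\Delta n}$, some source on $\lfloor e^\Delta\rfloor$ sites has no good window of size $n$.}
\end{equation}
We bound $p_n$ with three lemmas. The first concerns random partitions. The second constructs biased $s$-tuples of rows. The third shows that, unless $p_n$ is small, these biased tuples must be good.

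In this section and the next, \textbf{$U$ is the uniform law on the finite set at hand, and $D(r):=D(r\,\|\,U)$ is relative entropy with respect to it.}

Let $\Y$ have size $K$, and let $2\le q\le K$. A \emph{random balanced map} $h:\Y\to[q]$ is a uniformly random permutation of $\Y$, followed by a fixed map whose fibers differ in size by at most one. Let $F_a$ be the indicator of $h^{-1}(a)$, and let $\pi_a:=U(F_a)$. The numbers $\pi_a$ are not random, and $0<\pi_a\le\min(2/q,\,2/3)$.

If $\Y=\X^t$ and $r$ is a product law, let $F=\sum_{S\subset[t]}F^S$ be the orthogonal Hoeffding decomposition of a function $F$ in $L^2(r)$; see~\cite{ES}. Define
\[
\Gamma_r(F):=\sum_{S\ne\emptyset}\frac{r\big((F^S)^2\big)}{|S|}.
\]
For $Y\sim r$ and $W\subset[t]$ we have $\E[F(Y)\mid Y_W]=\sum_{S\subset W}F^S(Y)$, and therefore
\begin{equation}\label{eq:lowdegree}
\operatorname{Var}\big(\E[F(Y)\mid Y_W]\big)\le|W|\,\Gamma_r(F).
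\end{equation}
Part (a) of the next lemma is a relative entropy form of the leftover hash lemma~\cite{ILL}.

\begin{lemma}\label{lem:hash}
Let $h:\Y\to[q]$ be a random balanced map, and let $r$ be a law on $\Y$.
\begin{enumerate}
\item[(a)] $\E\sum_a|r(F_a)-\pi_a|\le6\sqrt{D(r)/\log(4K/q)}$.
\item[(b)] If $\Y=\X^t$ and $r$ is a product law with $D(r)\le(t\log k)/12$, then $\E\,\Gamma_r(F_a)\le16\pi_a/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $\E[F_a(y)F_a(y')]$ has diagonal entries $\pi_a$ and a common nonnegative entry off the diagonal. Hence every nonnegative quadratic form $\Gamma$ that vanishes on constant functions satisfies
\begin{equation}\label{eq:trace}
\E\,\Gamma(F_a)\le\pi_a\sum_{y\in\Y}\Gamma(\one_y).
\end{equation}

(a) Put $L:=K/q$, $f:=Kr-1$ and $\psi(u):=(1+u)\log(1+u)-u$. Then $D(r)=U(\psi(f))$ and $r(F_a)-\pi_a=U(fF_a)$. The ratio $\psi(u)/u^2=\int_0^1(1-v)(1+uv)^{-1}dv$ decreases on $[-1,\infty)$, while $\psi(u)/u$ increases on $(0,\infty)$. Concavity of $\psi'$ gives $\psi(L)\ge\frac L2\log(1+L)\ge\frac L4\log(4L)$. Split $f=f_1+f_2$ with $f_1:=f\one\{f\le L\}$, and put $\delta:=4D(r)/\log(4L)$. The preceding facts give
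\[
U(f_1^2)\le L\delta,\qquad U(|f_2|)\le\delta.
\]
Let $\phi_j:=f_j-U(f_j)$, so that $f=\phi_1+\phi_2$. Applying~\eqref{eq:trace} to $\Gamma(F)=U(\phi_1F)^2$ yields $\E\,U(\phi_1F_a)^2\le\pi_a\delta/q$. Thus $\E\sum_a|U(\phi_1F_a)|\le\sqrt\delta$. Moreover, $\sum_a|U(\phi_2F_a)|\le2\delta$. The quantity in (a) is therefore at most $\min(2,\sqrt\delta+2\delta)\le3\sqrt\delta$.

(b) Write $r=r_1\otimes\cdots\otimes r_t$ and $v_j:=1-\sum_xr_j(x)^2$. The component of $\one_y$ indexed by $S$ has squared norm
\[
\prod_{j\in S}r_j(y_j)\big(1-r_j(y_j)\big)\prod_{j\notin S}r_j(y_j)^2.
\]
Its sum over $y$ is $\prod_{j\in S}v_j\prod_{j\notin S}(1-v_j)$. So if $Z$ is a sum of independent Bernoulli$(v_j)$ variables,
\[
\sum_y\Gamma_r(\one_y)=\E\big[Z^{-1};Z\ge1\big]\le\E\frac2{1+Z}=2\int_0^1\prod_j(1-v_ju)\,du\le\frac2{\sum_jv_j}.
\]
If $v_j<1/4$, then $r_j$ has an atom larger than $3/4$. Fano's inequality then gives $D(r_j)\ge\log k-0.563-\frac14\log(k-1)\ge\frac16\log k$. By hypothesis, this happens for at most half of the indices. Hence $\sum_jv_j\ge t/8$, and~\eqref{eq:trace} finishes the proof.
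\end{proof}

For the next two lemmas, \textbf{put $t:=s-1$ and $\eta:=10^{-12}$, and fix integers $q,q'$ and reals $\rho,\kappa$ with}
\begin{equation}\label{eq:parameters}
2\le q\le k^t,\quad 2\le q'\le k,\quad 0<\rho\le1,\quad 0<\kappa\le\min\Big\{\frac1t\log\frac{4k^t}q,\ \log\frac{4k}{q'}\Big\}.
\end{equation}
Let $h:\X^t\to[q]$ and $h':\X\to[q']$ be independent random balanced maps. Denote their fiber indicators by $F_a$ and $G_b$, and the uniform means of these by $\pi_a$ and $\pi'_b$. Functions $F$ on $\X^t$ and $G$ on $\X$ are regarded as functions of the first $t$ coordinates and of the last coordinate of $\X^s$, respectively.

\begin{lemma}\label{lem:plant}
Let $\mu$ be a law on rows with $D(\mu)\le\eta\kappa M$, and let $\bar Q:=\E_{\mu^{\otimes s}}\hat P$. For each value of $(h,h')$ there are laws $\nu_{ab}\ll\mu^{\otimes s}$, indexed by $(a,b)\in[q]\times[q']$, such that the following hold with
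\[
\mathcal B_{ab}(F,G):=\bar Q(FG)-\E_{\nu_{ab}}\hat P(FG).
\]
\begin{enumerate}
\item[(a)] For each $V\subset[s]$, the marginal $\nu_{ab}^V$ of the rows in $V$ satisfies
\[
1+\chi^2\big(\nu_{ab}^V\,\|\,\mu^{\otimes V}\big)\le\exp\Big(\frac{4\rho^2M|V|}{\eta\,t\,qq'}\Big).
\]
\item[(b)] $|\mathcal B_{ab}(F,G)|\le\rho\,\big(\pi_a\pi'_b\,\bar Q(F^2)\,\bar Q(G^2)\big)^{1/2}$ for all $F$ and $G$.
\item[(c)] $\E_{h,h'}\sum_{a,b}\mathcal B_{ab}(F_a,G_b)\ge\rho/10$.
\end{enumerate}
\end{lemma}

The difficulty is that the columns are dependent under $\mu$, so a bias placed on one column could be undone by its effect on the others. We therefore place the bias on auxiliary independent bits. These are coupled to the rows one column at a time, as in Marton's argument~\cite{Marton}. The interaction between columns is then controlled by tensorization of maximal correlation~\cite{Wits}.

\begin{proof}
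\emph{Auxiliary bits.} Let $A_1,\ldots,A_s$ be independent rows with law $\mu$, independent of $(h,h')$. Put $Y_\omega:=(A_1(\omega),\ldots,A_t(\omega))$ and $Y'_\omega:=A_s(\omega)$. Let $r_\omega$ be the conditional law of $Y_\omega$ given $Y_1,\ldots,Y_{\omega-1}$, and define $r'_\omega$ in the same way from $Y'$. Since the rows are independent, $r_\omega$ is a product law. By the chain rule,
\begin{equation}\label{eq:chain}
\frac1M\sum_\omega\E D(r_\omega)\le\eta\kappa t,\qquad\frac1M\sum_\omega\E D(r'_\omega)\le\eta\kappa.
\end{equation}

Fix $h$ and $a$. Call column $\omega$ \emph{regular} if $\Gamma_{r_\omega}(F_a)\le\pi_a/(\eta t)$. This is decided by the earlier columns. Using fresh randomness at each step, generate a bit $\xi_\omega$ whose conditional law given the past is Bernoulli$(\pi_a)$, as follows. At a regular column, generate it from $F_a(Y_\omega)$ by a maximal coupling, so that the two differ with conditional probability $|r_\omega(F_a)-\pi_a|$. At any other column, draw it independently of everything else. Then the $\xi_\omega$ are i.i.d., and $Y_\omega$ still has conditional law $r_\omega$ when the earlier bits are included in the past. Moreover,
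\[
e_{a\omega}:=\Prob\big(\xi_\omega\ne F_a(Y_\omega)\big)\le\E|r_\omega(F_a)-\pi_a|+2\pi_a\,\Prob(\omega\text{ is not regular}).
\]
Independently, generate i.i.d.\ Bernoulli$(\pi'_b)$ bits $\zeta_\omega$ from $G_b(Y'_\omega)$, using a maximal coupling at every column. Put $e'_{b\omega}:=\Prob(\zeta_\omega\ne G_b(Y'_\omega))$.

Let $\Av$ denote the average over $\omega\in[M]$ and over $(h,h')$. Since $\kappa\le2\log k$, Markov's inequality and~\eqref{eq:chain} show that $D(r_\omega)>(t\log k)/12$ with average probability at most $24\eta$. Outside this event, Lemma~\ref{lem:hash}(b) shows that a column fails to be regular with probability at most $16\eta$ over $h$. Lemma~\ref{lem:hash}(a), Jensen's inequality, \eqref{eq:parameters} and~\eqref{eq:chain} now give
\begin{equation}\label{eq:mismatch}
\Av\sum_ae_{a\omega}\le6\sqrt\eta+80\eta\le7\sqrt\eta,\qquad\Av\sum_be'_{b\omega}\le6\sqrt\eta.
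\end{equation}

\emph{The biased law.} Reweight the joint law of the rows and bits by
\[
\Lambda:=\prod_{\omega=1}^M\big(1-\rho(\xi_\omega-\pi_a)(\zeta_\omega-\pi'_b)\big).
\]
This variable is positive and has mean one. Let $\nu_{ab}$ be the resulting law of $(A_1,\ldots,A_s)$.

\emph{Proof of (b) and (c).} For a function $\Phi$ of $(Y,\xi)$ and a function $\Psi$ of $(Y',\zeta)$, define $\mathcal C(\Phi,\Psi):=\E[(1-\Lambda)\Phi\Psi]$. Then
\[
\mathcal B_{ab}(F,G)=\frac1M\sum_\omega\mathcal C\big(F(Y_\omega),G(Y'_\omega)\big).
\]
For $S\subset[M]$, let $\xi^S$ be the product of the standardized bits $\xi_\omega$ with $\omega\in S$, and define $\zeta^S$ likewise. Both families are orthonormal. Put $\gamma:=\rho\,(\pi_a(1-\pi_a)\pi'_b(1-\pi'_b))^{1/2}$, which is at most one. Expanding $\Lambda$ gives
\[
\mathcal C(\Phi,\Psi)=-\sum_{S\ne\emptyset}(-\gamma)^{|S|}\,\E[\Phi\,\xi^S]\,\E[\Psi\,\zeta^S].
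\]
By the Cauchy--Schwarz and Bessel inequalities,
\begin{equation}\label{eq:bessel}
|\mathcal C(\Phi,\Psi)|\le\rho\,\big(\pi_a\pi'_b\,\E\Phi^2\,\E\Psi^2\big)^{1/2}.
\end{equation}
Averaging over $\omega$ and using Cauchy--Schwarz again proves (b).

Next, $\mathcal C(\xi_\omega,\zeta_\omega)=\rho\,\pi_a(1-\pi_a)\pi'_b(1-\pi'_b)\ge\rho\,\pi_a\pi'_b/9$. By bilinearity and~\eqref{eq:bessel},
\[
\mathcal C\big(F_a(Y_\omega),G_b(Y'_\omega)\big)\ge\frac{\rho\,\pi_a\pi'_b}9-\rho\sqrt{\pi_a\pi'_b}\Big(\sqrt{e_{a\omega}\pi'_b}+\sqrt{\pi_ae'_{b\omega}}+\sqrt{e_{a\omega}e'_{b\omega}}\Big).
\]
The sum of the right side over $(a,b)$ is at least $\rho(1/9-u-u'-uu')$, where $u:=(\sum_ae_{a\omega})^{1/2}$ and $u':=(\sum_be'_{b\omega})^{1/2}$. By~\eqref{eq:mismatch},
\[
\Av(u+u'+uu')\le2(7\sqrt\eta)^{1/2}+7\sqrt\eta<1/90.
\]
This proves (c).

\emph{Proof of (a).} If $s\notin V$, then $\nu_{ab}^V=\mu^{\otimes V}$, because $\E[\Lambda\mid Y,\xi]=1$. Otherwise write $V=W\cup\{s\}$ with $W\subset[t]$, and put $Z_\omega:=((Y_\omega)_W,\zeta_\omega)$. The weight $\Lambda$ depends on $(Y',\zeta)$ only through $\zeta$. Hence $A_s$ is obtained from $Z$ by the same kernel before and after reweighting. By data processing, it suffices to bound the $\chi^2$-divergence between the two laws of $Z$.

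Let $\mathcal F_\omega$ be generated by $(Y,\xi,\zeta)$ up to column $\omega$. Each factor of $\Lambda$ has conditional mean one. So reweighting multiplies the conditional law of $Z_\omega$ given $\mathcal F_{\omega-1}$ by
\[
1-\rho\,\big(\E[\xi_\omega\mid\mathcal F_{\omega-1},(Y_\omega)_W]-\pi_a\big)(\zeta_\omega-\pi'_b).
\]
This equals one unless $\omega$ is regular. At a regular column, $\E[\xi_\omega\mid\mathcal F_{\omega-1},Y_\omega]$ is an affine function of $F_a(Y_\omega)$ with slope at most one in absolute value. By~\eqref{eq:lowdegree}, the conditional $\chi^2$-divergence is then at most
\[
\rho^2\pi'_b\,|W|\,\frac{\pi_a}{\eta t}\le\frac{4\rho^2|V|}{\eta\,t\,qq'}=:\delta.
\]
Before reweighting, the conditional law of $Z_\omega$ given $\mathcal F_{\omega-1}$ depends only on $Z_1,\ldots,Z_{\omega-1}$, because the rows are independent. Since $\chi^2$ is convex in its first argument, the bound $\delta$ persists when we condition on $Z_1,\ldots,Z_{\omega-1}$ alone. Integrating the squared likelihood ratio one column at a time gives $1+\chi^2\le(1+\delta)^M$, as required.
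\end{proof}

The last lemma combines two known arguments: the entropy pigeonhole behind correlation rounding and information-theoretic de Finetti theorems~\cite{RT,BGK}, and a second moment version of soft covering~\cite{Wyner}. Given $n$, we now choose
\begin{equation}\label{eq:choice}
\ell:=\lfloor n^{1/3}\rfloor,\qquad M:=\Big\lfloor\frac{\eta\,t\,qq'\log\ell}{8\rho^2}\Big\rfloor,\qquad\Delta:=\frac{\eta\kappa M}6.
\end{equation}
For large $n$, with the other parameters fixed, this gives
\begin{equation}\label{eq:Delta}
\Delta\ge c\,\kappa\,s\,qq'\rho^{-2}\log n.
\end{equation}

\begin{lemma}\label{lem:transfer}
Suppose that $n$ is large and $p_n\ge e^{-\Delta n}$. Then there is a law $\mu$ on rows, with $D(\mu)\le\eta\kappa M$, that has the following property. For every value of $(h,h')$, the $sqq'$ rows obtained by drawing independently once from each $\nu_{ab}$ form a good family with probability $1-o(1)$. The error term depends only on $n$, $k$, $s$ and the parameters in~\eqref{eq:parameters}.
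\end{lemma}

\begin{proof}
Put $n':=sqq'\ell$, which is at most $n/2$ for large $n$. Let $(A_1,\ldots,A_n)$ be uniform over the good $n$-tuples of rows. Let $D_j$ be the mean of $D(\cdot)$ evaluated at the conditional law of $A_{j+1}$ given $A_1,\ldots,A_j$. The rows are exchangeable, so the $D_j$ are nonnegative and nondecreasing. By the chain rule, $\sum_{j<n}D_j=-\log p_n\le\Delta n$. Thus $D_j\le2\Delta$ for $j\le n/2$. The interval $[0,n/2]$ contains at least $n/(4n')$ consecutive intervals of length $n'$. Hence there is $j$ with $j+n'\le n/2$ and $D_{j+n'}-D_j\le8\Delta n'/n$.

Given $A_1,\ldots,A_j$, let $\tau$ be the law of the next $n'$ rows, and let $\mu$ be their common marginal law. Then $\E D(\mu)\le2\Delta$, and
\[
\E D\big(\tau\,\|\,\mu^{\otimes n'}\big)=\sum_{i=0}^{n'-1}(D_{j+i}-D_j)\le8\Delta n'^2/n.
\]
By Markov's inequality, some outcome has both $D(\mu)\le6\Delta=\eta\kappa M$ and $D(\tau\|\mu^{\otimes n'})\le24\Delta n'^2/n$. Fix this outcome. The law $\tau$ is supported on good families. Therefore $n'$ independent rows with law $\mu$ are good with probability at least $\exp(-24\Delta n'^2/n)=1-o(1)$.

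Arrange these $n'$ independent rows in $qq'$ blocks, indexed by $(a,b)$, each made of $s$ pools of $\ell$ rows. In block $(a,b)$, choose one position uniformly from each pool, and overwrite the chosen rows with a draw from $\nu_{ab}$. The density of the modified block, relative to the original one, is the average of $d\nu_{ab}/d\mu^{\otimes s}$ over the $\ell^s$ choices of positions.

Two independent choices agree in exactly the pools of a set $V$ with probability at most $\ell^{-|V|}$. In that case the product of their densities has mean $1+\chi^2(\nu_{ab}^V\|\mu^{\otimes V})$. This is at most $\ell^{|V|/2}$, by Lemma~\ref{lem:plant}(a) and~\eqref{eq:choice}. So the density of a block has second moment at most $(1+\ell^{-1/2})^s$, and that of the whole family has second moment at most $(1+\ell^{-1/2})^{sqq'}=1+o(1)$.

The modification therefore changes the law of the family by $o(1)$ in total variation. The modified family is good with probability $1-o(1)$, and so is its subfamily of inserted rows.
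\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the lower bound remains. Let good mean $(m,\epsilon)$-homogeneous, and take
\[
q:=\lceil m^{t/s}\rceil,\qquad q':=\lceil m^{1/s}\rceil,\qquad\rho:=80\epsilon,\qquad\kappa:=s^{-1}\log(2N/m).
\]
Then $m\le qq'\le4m$. Also $4k^t/q\ge(2N/m)^{t/s}$ and $4k/q'\ge(2N/m)^{1/s}$, so~\eqref{eq:parameters} holds.

Suppose that $p_n\ge e^{-\Delta n}$, and take $\mu$ from Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:plant}(c), we can fix $(h,h')$ with $\sum_{a,b}\mathcal B_{ab}(F_a,G_b)\ge8\epsilon$. Draw independently from each $\nu_{ab}$, and let $\hat P_{ab}$ be the empirical law of the columns of that draw. The functions $F_aG_b$ are the indicators of a partition of $\X^s$, so
\[
\E\sum_{a,b}\hat P_{ab}(F_aG_b)\le1-8\epsilon.
\]
With probability $1-o(1)$, however, the $\hat P_{ab}$ are $s$-marginals of one homogeneous window. In that case the sum is at least $1-7\epsilon$, by~\eqref{eq:common} and Lemma~\ref{lem:basic}(c). Since the sum is nonnegative, this is a contradiction for large $n$. Hence $p_n<e^{-\Delta n}$, and the bound follows from~\eqref{eq:firstmoment} and~\eqref{eq:Delta}.
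\end{proof}

\section{Exchangeable windows}\label{sec:exchangeable}

We now let each marginal have its own exchangeable component. The mean size of a class in $\X^s$ is
\[
\beta(k,s):=k^s\Big/\binom{k+s-1}s=\prod_{j=1}^s\frac{jk}{k+j-1}.
\]

\begin{theorem}\label{thm:exch}
Let $k\ge2$, $s\ge3$ and $0<\epsilon\le10^{-6}$. For all $n\ge n_0(k,s,\epsilon)$,
\[
\frac{c\,\beta(k,s)}{s\log s}\cdot\frac{\log k}{\epsilon^2}\;\le\;\frac{\log R_\curlyE(n)}{\log n}\;\le\;3s\min(s!,k^s)\cdot\frac{\log k}{\epsilon^2}.
\]
For fixed $s$, both bounds have order $\epsilon^{-2}\log k$. As $s\to\infty$, both coefficients of $\epsilon^{-2}\log k$ are $\min(k,s)^{(1+o(1))s}$, uniformly in $k$.
\end{theorem}

The lower bound needs a single biased tuple that is deficient in many classes at once. The following lemma finds it among the laws of Lemma~\ref{lem:plant}. Put $C_0:=2000$.

\begin{lemma}\label{lem:exch}
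Let good mean $\epsilon$-exchangeable, with $0<\epsilon\le10^{-6}$. Suppose that $\beta(k,s-1)\ge C_0^2$. For all large $n$ there is a row length $M$ for which
\[
p_n<\exp\big(-c\,\beta(k,s-1)\,\epsilon^{-2}\,n\log n\big).
\]
\end{lemma}

\begin{proof}
Take $q:=\lfloor\beta(k,t)/C_0\rfloor\ge C_0$, $q':=2$, $\rho:=80C_0\epsilon$ and $\kappa:=1/s$. These satisfy~\eqref{eq:parameters}. Choose $M$ and $\Delta$ as in~\eqref{eq:choice}. By~\eqref{eq:Delta}, it suffices to rule out $p_n\ge e^{-\Delta n}$. Suppose that this inequality holds, and take $\mu$ from Lemma~\ref{lem:transfer}. The associated law $\bar Q$ is exchangeable.

Let $\phi_a(y)$ be the average of $F_a$ over the class of $y\in\X^t$, and put
\[
\tilde F_a:=(F_a-\phi_a)\,\one\{\phi_a\le C_0/q\}.
\]
Then $\tilde F_a\ge-C_0/q$, and $\tilde F_a$ has average zero on every class. We claim that
\begin{equation}\label{eq:tilde}
\E_h\sum_a\bar Q\big((F_a-\tilde F_a)^2\big)\le1/400.
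\end{equation}

The average of $(F_a-\tilde F_a)^2$ on a class is $\phi_a^2$ if $\phi_a\le C_0/q$, and $\phi_a$ otherwise. In both cases it is at most $\min(\phi_a,\,q\phi_a^2/C_0)$. On a class of size at least $q$, the sum $\sum_a\phi_a^2$ is the probability that two independent uniform elements have the same image under $h$. Its mean over $h$ is at most $1/q+\max_a\pi_a\le3/q$. Such classes therefore contribute at most $3/C_0$ to~\eqref{eq:tilde}.

The smaller classes contribute at most their mass under $\bar Q$. Their uniform mass is at most $q/\beta(k,t)\le1/C_0$. By convexity and~\eqref{eq:chain}, the marginal of $\bar Q$ on $\X^t$ has relative entropy at most $\eta$. By Pinsker's inequality, their mass under $\bar Q$ is thus at most $1/C_0+\sqrt\eta$. This proves~\eqref{eq:tilde}.

By Cauchy--Schwarz, $\sum_b(\pi'_b\,\bar Q(G_b^2))^{1/2}\le1$. Parts (b) and (c) of Lemma~\ref{lem:plant}, together with~\eqref{eq:tilde}, now give
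\[
\E_{h,h'}\sum_{a,b}\mathcal B_{ab}(\tilde F_a,G_b)\ge\frac\rho{10}-\rho\,\Big(\E_h\sum_a\bar Q\big((F_a-\tilde F_a)^2\big)\Big)^{1/2}\ge\frac\rho{20}.
\]
Fix $h$, $h'$, $a$ and $b$ with $\mathcal B_{ab}(\tilde F_a,G_b)\ge\rho/(40q)$, and put $w:=1+(q/C_0)\tilde F_aG_b$. This function is nonnegative and has mean one under every exchangeable law. Hence $\lambda_\curlyE(\hat P)\le\hat P(w)$, and
\[
\E_{\nu_{ab}}\lambda_\curlyE(\hat P)\le\bar Q(w)-\frac q{C_0}\,\mathcal B_{ab}(\tilde F_a,G_b)\le1-2\epsilon.
\]
But Lemma~\ref{lem:transfer} gives $\lambda_\curlyE(\hat P)\ge1-\epsilon$ with probability $1-o(1)$ under $\nu_{ab}$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exch}]
The upper bound follows from Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:main}, with $m=\min(s!,N)$.

For the lower bound, put $k_0:=\min(k,s^2)$ and $\beta_0:=\beta(k_0,s-1)$. The product formula gives $\beta_0\ge\beta(k_0,s)/s$ and $\beta(s^2,s)\ge s!/2\ge\beta(k,s)/2$. Hence $\beta_0\ge\beta(k,s)/(2s)$, and it suffices to prove that
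\begin{equation}\label{eq:goal}
\frac{\log R_\curlyE(n)}{\log n}\ge\frac{c\,\beta_0\log k}{\epsilon^2\log s}.
\end{equation}

Suppose first that $\beta_0\ge C_0^2$. Let $\X_0$ have $k_0$ symbols, and put $L:=\lfloor\log k/\log k_0\rfloor\ge\log k/(4\log s)$. Identify $\X_0^L$ with a subset of $\X$. A family of uniform rows over $\X_0^L$ consists of $L$ independent families over $\X_0$, each of which is a lumping of it. So $n$ such rows are $\epsilon$-exchangeable with probability at most $p_n^L$, where $p_n$ refers to $\X_0$. Lemma~\ref{lem:exch} and~\eqref{eq:firstmoment} give~\eqref{eq:goal}.

Suppose instead that $\beta_0<C_0^2$. In an $\epsilon$-exchangeable window of size $n\ge s$, every triplet has exchangeable weight at least $1-\epsilon$. Two ordered pairs inside a triplet therefore have laws within distance $\epsilon$. Using one intermediate pair, any two ordered pairs in the window have laws within distance $2\epsilon$. Theorem~\ref{thm:main}, applied to pairs with $m=2$, gives an exponent of at least $c\,\epsilon^{-2}\log k$. This implies~\eqref{eq:goal}, since $\beta_0$ is bounded.

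For the last assertion, note that $\min(s!,k^s)\le\min(k,s)^s$. When $k\le\sqrt s$, use $\beta(k,s)\ge k^s/(s+1)^k$. When $k>\sqrt s$, use $\beta(k,s)\ge(\min(k,s)/(2e))^s$, which holds because the $j$-th factor of $\beta(k,s)$ is at least $j\min(k,s)/(2s)$.
\end{proof}

The hypothesis $s\ge3$ cannot be dropped. A pair of bits has exchangeable weight $1-|\E X_1-\E X_2|$. So for $k=s=2$ the pigeonhole principle gives windows of size linear in $d$.

\section{Methylation triplets}\label{sec:triplets}

The methylation analysis in~\cite{PL} corresponds to $k=2$ and $s=3$. In this setting our results take the following form.

\begin{corollary}
Let $k=2$, $s=3$ and $0<\epsilon\le10^{-6}$, and let $d$ be large in terms of $\epsilon$. In every source on $d$ sites, all but at most $\sqrt d$ sites can be partitioned into $\epsilon$-exchangeable windows of size $\lfloor d^{\epsilon^2/76}\rfloor$. Some source on $d$ sites has no $\epsilon$-exchangeable window of size larger than $d^{C\epsilon^2}$.
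\end{corollary}

\begin{proof}
Theorem~\ref{thm:exch} gives $n^{c/\epsilon^2}\le R_\curlyE(n)\le n^{38/\epsilon^2}$ for large $n$. By the upper bound, a window of the stated size can be removed as long as $\sqrt d$ sites remain. The second claim follows from the lower bound.
\end{proof}

Thus, with enough sites, a search will always find large windows in which every triplet has high exchangeable weight, whatever mechanism produced the data. The statement is asymptotic, and its constants are too weak to be of numerical use at the size of a genome. It also says nothing about windows fixed in advance, such as the consecutive sites examined in~\cite{PL}.

Two gaps remain. In Theorem~\ref{thm:main} the bounds differ by a factor of order $\log N/\log(2N/m)$. At $m=N$, where all marginals share one exchangeable component, this leaves the exponent between $cN/\epsilon^2$ and $3N\log N/\epsilon^2$. In Theorem~\ref{thm:exch} the dependence on $s$ is determined up to a polynomial factor when $k$ is fixed or $k\ge s^2$, and only to first order in the logarithm otherwise.

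\end{document}
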